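# When Finitely Many Shared Constants Restore Decomposability after Local-Effect Progression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single action can destroy a decomposition of an initial theory into components with a small common signature. We ask when the decomposition can be restored by letting the components share finitely many new constants, and call a theory *nearly decomposable* if this is possible. We answer the question for finite first-order theories and local-effect actions, over domains with at least two objects. The common signature contains all constants and may contain fluents. 1) A theory is nearly decomposable iff, over every countable structure for the common signature, its models form a countable union of Borel boxes. 2) An action takes all decomposable theories to nearly decomposable ones iff the components can evaluate its effect conditions by announcing a bounded number of objects under first-order rules. Such an action also preserves near decomposability, and all actions with quantifier-free contexts qualify. 3) If the common signature consists of constants and predicates of arity at most one, then every local-effect action theory has a finest partition of the remaining symbols for which it preserves near decomposability. With one shared binary predicate, this can fail.

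## 1 Introduction

Large theories are easier to maintain and to query when they consist of components with few symbols in common. In reasoning about actions, such a representation has to survive progression, which updates the initial theory after an action. Ponomaryov and Soutchanski [19] studied this problem in the situation calculus. They proved that local-effect progression preserves a decomposition if the common signature Δ contains no fluents and the successor state axioms are aligned with the components. They also showed that one very simple action can otherwise make the theory indecomposable.

Their positive theorem allows the constants of the executed action to join Δ. Their counterexample, in turn, is repaired by adding two *new* constants to Δ. This suggests a question which, as far as we know, has not been considered: *when can lost decomposability be restored by sharing finitely many new constants?* The repaired theory is a conservative extension of the original one. Queries can therefore be answered from its components by partition-based methods [3].

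Earlier work keeps a changing representation factored in other ways. Amir [2] partitions the action theory and passes messages between the parts. In probabilistic filtering, Hajishirzi and Amir [9] redefine the state variables, and Bonet and Geffner [5] restrict the dynamics of shared variables. Claßen and Liu [7] bound the size of first-order progressions and identify fragments closed under progression. Formulas of the shape that we need appear as a normal form in the interpolative fusions of Kruckman, Tran and Walsberg [14]. Yaghoubi and Filasto [21] study two-party protocols on relational structures, whose steps are isomorphism-invariant transformations. In our protocols the parties name existing objects.

We first characterize nearly decomposable theories by a covering property of their models. The countable form of the Chang–Makkai theorem [6] is a special case. We then show that a local-effect action preserves near decomposability exactly when its effect conditions have bounded first-order protocols. This class of actions does not grow if the parties may use undefinable strategies, chosen separately for each countable Δ-structure, and talk for any finite time.

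Finally, we let the partition vary. Ordinary decomposability always has a finest partition [18, 13, 12]. Near decomposability of a theory need not have one. For its preservation by action theories, and for Δ consisting of constants and predicates, a finest partition is guaranteed exactly when these predicates have arity at most one.

Section 2 gives the background. Section 3 studies nearly decomposable theories and protocols, Section 4 progression, and Section 5 finest partitions. Section 6 summarizes the results.

## 2 Background

### 2.1 Conventions and Notations

We use first-order logic with equality over a finite signature Σ, and identify a finite theory with a sentence. Situation arguments are suppressed and do not count towards arity. Initial theories and context conditions contain no terms of sort action. **All structures have at least two elements.** "Countable" includes "finite". We write $M|_L$ for the reduct of $M$ to $L$.

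We fix $\Delta\subseteq\Sigma$ containing all constants, and a partition of $\Sigma\setminus\Delta$ into blocks $\Sigma_1,\dots,\Sigma_k$. Put $L_i=\Delta\cup\Sigma_i$. A formula is *pure* if it is an $L_i$-formula for some $i$.

Ground atoms have constants as arguments. Given distinct ground atoms $\beta_1,\dots,\beta_m$ and $v\in\{0,1\}^m$, the structure $M[v]$ is obtained from $M$ by giving each $\beta_j$ in turn the truth value $v_j$. The formula $\varphi[v]$ holds in $M$ iff $\varphi$ holds in $M[v]$. For one atom $R(\bar c)$, it is obtained by replacing every $R(\bar t)$ with
$$(\bar t=\bar c\wedge v)\vee(\bar t\ne\bar c\wedge R(\bar t)).$$
For several atoms the replacement is iterated. The result of forgetting one ground atom in $\varphi$ is $\varphi[0]\vee\varphi[1]$ [15].

### 2.2 Basic Facts about Near Decomposability

A sentence is *decomposable* if it is equivalent to a conjunction of pure sentences. Up to padding with tautologies, this is Δ-decomposability in the sense of [19] with the given blocks.

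**Definition 2.1 (Near decomposability).** A formula is *nearly decomposable* if it is equivalent to
$$\exists\bar z\,(\varphi_1\wedge\dots\wedge\varphi_k),$$
where each $\varphi_i$ is an $L_i$-formula. We call the $\varphi_i$ *components* and $\bar z$ an *interface*.

Reading $\bar z$ as new shared constants gives a decomposed theory, and forgetting them gives back the original one. Having all old constants in Δ does not affect this notion: a private constant $c$ could be passed through the interface by adding $z=c$ to its component.

**Lemma 2.2 (Closure properties).** *Pure formulas and quantifier-free formulas are nearly decomposable. Near decomposability is preserved by $\wedge$, $\vee$, $\exists$ and $\varphi\mapsto\varphi[v]$, and hence by forgetting ground atoms.*

*Proof.* The cases of pure formulas, $\wedge$ and $\exists$ are immediate. For a disjunction, pad the interfaces to the same tuple $\bar z$. Since there are two objects, $\exists\bar z\bigwedge_i\varphi_i\vee\exists\bar z\bigwedge_i\psi_i$ is equivalent to
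$$\exists\bar z\,u\,u'\ \bigwedge_i\big((u=u'\wedge\varphi_i)\vee(u\ne u'\wedge\psi_i)\big).$$
Naming subterms by variables turns a literal into an existentially quantified conjunction of literals with at most one non-logical symbol each. These are pure, which settles the quantifier-free case. Finally, $[v]$ maps $L_i$-formulas to $L_i$-formulas, because the constants lie in Δ. ∎

We use standard results of model theory [6] and descriptive set theory [10], including the following consequence of the back-and-forth method.

**Fact 2.3 (Recursively saturated pairs [4, 6]).** *Every structure of finite signature is elementarily equivalent to a countable recursively saturated one. Let $(N,M)$ be countable and recursively saturated, with a unary predicate naming the substructure $M$ of $N$. If $M|_L\preceq N|_L$ and $F\subseteq M$ is finite, then some isomorphism $M|_L\to N|_L$ fixes $F$ pointwise.*

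### 2.3 Basics of Local-Effect Progression

In a basic action theory [20], every fluent $R$ has a successor state axiom
$$R(\bar x,do(a,s))\leftrightarrow\gamma^+_R\vee(R(\bar x,s)\wedge\neg\gamma^-_R).$$
The theory is *local-effect* if $\gamma^+_R$ and $\gamma^-_R$ are disjunctions of formulas $\exists\bar z\,(a=A(\bar y)\wedge\kappa(\bar y,s))$, where $\bar y$ consists of the variables $\bar x$ and $\bar z$. The *context conditions* $\kappa$ may contain quantifiers over objects.

Let $U$ state that the constants are pairwise distinct. Instantiating the axioms with a ground action α, whose arguments are constants, yields distinct ground atoms $\beta_1,\dots,\beta_m$ that α may change. It also yields sentences $\gamma_1,\dots,\gamma_m$ that give their new values. We call the $\gamma_j$ the *effect conditions* of α.

For $w\in\{0,1\}^m$, let $\beta^w$ say that each $\beta_j$ has value $w_j$, and define $\gamma^w$ likewise. The action takes a model $M$ of $U\wedge\gamma^w$ to $M^\alpha=M[w]$.

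By [16, Theorem 3.6], the progression of a finite theory $T\models U$ is a first-order sentence $\operatorname{prog}(T,\alpha)$, whose models are the structures $M^\alpha$ with $M\models T$. Thus
$$\operatorname{prog}(T,\alpha)\equiv\bigvee_{v,w}\big(\beta^w\wedge(T\wedge\gamma^w)[v]\big).\tag{1}$$

**Example 1 (A running example).** Let $\Delta=\{c\}$, $\Sigma_1=\{\mathit{Safe},\mathit{On}\}$, $\Sigma_2=\{\mathit{Heavy}\}$, and let *check* affect only *Safe*:
$$\mathit{Safe}(x,do(a,s))\leftrightarrow(a=\mathit{check}(x)\wedge\kappa(x,s))\vee\mathit{Safe}(x,s).$$
For $\kappa=\mathit{Heavy}(x)$, this is the action used in [19] to destroy decomposability, up to renaming. The progression of $\neg\mathit{Safe}(c)$ wrt $\mathit{check}(c)$ is $\mathit{Safe}(c)\leftrightarrow\mathit{Heavy}(c)$. It is nearly decomposable, with components $\mathit{Safe}(c)\leftrightarrow u=u'$ and $\mathit{Heavy}(c)\leftrightarrow u=u'$.

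## 3 Properties of Nearly Decomposable Theories

Let $\mathcal A$ be a countable Δ-structure, and let $X_i$ be the Polish space of interpretations of $\Sigma_i$ on its domain. We identify an expansion $M$ of $\mathcal A$ with a point $(M_1,\dots,M_k)$ of $X_1\times\dots\times X_k$. The expansions that satisfy φ form a Borel set $[\![\varphi]\!]_{\mathcal A}$.

A *box* is a set $B_1\times\dots\times B_k$ with $B_i\subseteq X_i$. It is a *Borel box* if all $B_i$ are Borel. A decomposable sentence defines a single box.

The Polish group $G=\operatorname{Aut}(\mathcal A)$ acts continuously on each $X_i$. For $\bar g\in G^k$, put
$$\bar gM=(g_1M_1,\dots,g_kM_k).$$
If all $g_i$ equal $g$, we write $gM$, and this structure is isomorphic to $M$. For a finite set $F$ of objects, $G_F$ is its pointwise stabilizer. The cosets $hG_F$ form a base of the topology of $G$.

**Theorem 3.1 (A criterion for near decomposability).** *For a sentence φ, the following are equivalent:*

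- *(a) φ is nearly decomposable;*
- *(b) for every countable Δ-structure $\mathcal A$, the set $[\![\varphi]\!]_{\mathcal A}$ is a countable union of Borel boxes;*
- *(c) every countable $M\models\varphi$ has a finite subset $F$ such that $\bar gM\models\varphi$ for all $\bar g\in G_F^k$, where $G=\operatorname{Aut}(M|_\Delta)$;*
- *(d) if $M\models\varphi$ and $M|_{L_i}\preceq N|_{L_i}$ for all $i$, then $N\models\varphi$.*

*Proof.* (a)⇒(b). Each of the countably many values of the interface defines a Borel box.

(b)⇒(c). We use a category argument of the kind found in Pettis' theorem [10]. Take a cover as in (b) for $\mathcal A=M|_\Delta$. Every $gM$ lies in one of its boxes. Hence, for some box $B=\prod_iB_i$ of the cover, the Borel set $C=\{g\in G: gM\in B\}$ is non-meagre. It is then comeagre in some coset $hG_F$.

Let $\bar g\in G_F^k$. Right multiplication by $g_i$ is a homeomorphism of $hG_F$ onto itself. So there is $u\in hG_F$ with $ug_i\in C$ for all $i$. Then $ug_iM_i\in B_i$ for all $i$, that is, $u(\bar gM)\in B$. Therefore $\bar gM\models\varphi$.

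(c)⇒(d). Suppose that $(N,M)$ is a counterexample to (d). This is expressed by a set of first-order sentences about the pair, so we may take the pair countable and recursively saturated. Choose $F\subseteq M$ by (c). Fact 2.3 gives isomorphisms $e_i:M|_{L_i}\to N|_{L_i}$ fixing $F$.

Each $g_i=e_1^{-1}e_i$ is an automorphism of $M|_\Delta$ fixing $F$, and $e_1$ is an isomorphism of $\bar gM$ onto $N$. Thus $N\models\varphi$, a contradiction.

(d)⇒(a). Introduce a predicate for each pure formula. Let Θ consist of their defining axioms and the axiom that there are two objects. An inclusion between models of Θ is elementary for every $L_i$, so it preserves φ. By the Łoś–Tarski theorem, φ is equivalent modulo Θ to an existential sentence.

Put its matrix in disjunctive normal form, name subterms by variables, and replace the new predicates by their definitions. The result is built from pure formulas by $\wedge$, $\vee$ and $\exists$. Lemma 2.2 applies. ∎

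To see the connection with the Chang–Makkai theorem, take $\varphi=\theta(P)\wedge\forall\bar x\,(P(\bar x)\leftrightarrow Q(\bar x))$ with blocks $\{P\}$ and $\{Q\}$. Every nonempty box inside $[\![\varphi]\!]_{\mathcal A}$ is a point. So (b) says that each countable Δ-structure has countably many expansions satisfying θ. Craig interpolation between the components in (a) then defines $P$ over Δ with the interface as parameters.

The next example shows that "Borel" cannot be omitted from (b). It uses the complement of a Latin square, as do Draisma, Kushilevitz and Weinreb [8], and the classical colouring of a vector space by means of a Hamel basis.

**Example 2 (Arbitrary boxes do not suffice).** Let $\Delta=\varnothing$ and $\Sigma_i=\{P_i,Q_i\}$ for $i=1,2,3$, with all predicates unary. Let $\xi_i(x)\in\mathbb F_3$ be the number of true atoms among $P_i(x)$ and $Q_i(x)$. Consider
$$\varphi:\quad\forall x\,(\xi_1(x)+\xi_2(x)+\xi_3(x)=0)\ \to\ \forall x\,(\xi_1(x)=\xi_2(x)=\xi_3(x)).$$
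Let $M$ have $P_1=P_2=P_3$ and $Q_1=Q_2=Q_3$, with each of the four combinations of truth values realized infinitely often. Obtain $N$ by adding an object with values $0,1,2$. Each reduct of $N$ to $L_i$ extends that of $M$ elementarily, but φ holds only in $M$. So φ is not nearly decomposable.

Now fix a countable domain $A$ and index a basis of $\mathbb F_3^A$ by real numbers. For each vector, choose disjoint rational intervals, one around each index with a nonzero coefficient. Colour the vector by the resulting finite set of pairs (interval, coefficient). There are countably many colours.

Suppose three vectors of one colour sum to zero. Each interval then yields basis vectors with $e+e'+e''=0$, which forces $e=e'=e''$. Hence the three vectors are equal. So the models of φ on $A$ are the union of countably many boxes of two kinds: those that fix values with nonzero sum at one object, and those that give $\xi_1,\xi_2,\xi_3$ one fixed colour.

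Progression will require both a sentence and its negation to be nearly decomposable. This two-sided property has an operational meaning.

**Definition 3.2 (Protocol).** A *protocol* for φ consists of pure formulas $\pi_t(x_1,\dots,x_t)$, for $t=1,\dots,n$, and a Boolean combination $\delta(x_1,\dots,x_n)$ of pure formulas, such that
$$\models\exists x_t\,\pi_t\ \text{ for all }t,\qquad\models\pi_1\wedge\dots\wedge\pi_n\to(\varphi\leftrightarrow\delta).$$

Think of party $i$ as seeing $M|_{L_i}$. At step $t$, a party that can evaluate $\pi_t$ announces any object satisfying it. At the end, the parties announce the truth values needed to evaluate δ.

**Theorem 3.3 (A criterion for protocols).** *For a sentence φ, the following are equivalent:*

- *(a) φ has a protocol;*
- *(b) φ and ¬φ are nearly decomposable;*
- *(c) for every countable Δ-structure $\mathcal A$, both $[\![\varphi]\!]_{\mathcal A}$ and its complement are countable unions of arbitrary boxes.*

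*Proof.* (a)⇒(b). We have $\varphi\equiv\exists\bar x\,(\bigwedge_t\pi_t\wedge\delta)$ and $\neg\varphi\equiv\exists\bar x\,(\bigwedge_t\pi_t\wedge\neg\delta)$. Apply Lemma 2.2.

(b)⇒(a). We use Henkin witnesses. Write $\varphi\equiv\exists\bar z\,\psi^+$ and $\neg\varphi\equiv\exists\bar z\,\psi^-$, where $\psi^+$ and $\psi^-$ are conjunctions of pure formulas. List all pure formulas with free variables among $y,x_1,x_2,\dots$ as $\theta_t(x_1,\dots,x_{t-1},y)$, for $t\ge1$. Put
$$\pi_t:\quad\exists y\,\theta_t(x_1,\dots,x_{t-1},y)\to\theta_t(x_1,\dots,x_{t-1},x_t).$$
Each $\pi_t$ is pure, and $\exists x_t\pi_t$ is valid.

Suppose $a_1,a_2,\dots$ satisfy all $\pi_t$ in $M$. By the Tarski–Vaught test, they form a substructure $M_0$ with $M_0|_{L_i}\preceq M|_{L_i}$ for every $i$. Some tuple satisfies $\psi^+$ or $\psi^-$ in $M_0$, and hence also in $M$.

By compactness, there is $n$ such that $\pi_1\wedge\dots\wedge\pi_n$ entails $\bigvee_{\bar z}(\psi^+(\bar z)\vee\psi^-(\bar z))$, where $\bar z$ ranges over tuples from $x_1,\dots,x_n$. Take $\delta=\bigvee_{\bar z}\psi^+(\bar z)$. If δ holds, so does φ. Otherwise some $\psi^-(\bar z)$ holds, and φ fails.

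(b)⇒(c) follows from Theorem 3.1.

(c)⇒(b). Put $S=[\![\varphi]\!]_{\mathcal A}$. Let $\tau_i$ be the topology on $X_i$ generated by the $i$-th sides of the boxes covering the complement of $S$. Each $\tau_i$ is second countable, and $S$ is closed in the product of these topologies.

Let $B_1\times\dots\times B_k\subseteq S$. Choose a countable $D\subseteq B_2\times\dots\times B_k$ that is dense in this set for $\tau_2\times\dots\times\tau_k$, and put
$$B_1'=\{x\in X_1:\{x\}\times D\subseteq S\}.$$
This set contains $B_1$. It is a countable intersection of sections of $S$, so it is Borel in the original topology. Since $S$ is closed in the new topology, $B_1'\times B_2\times\dots\times B_k\subseteq S$.

Repeating the step in the other coordinates enlarges the box to a Borel box inside $S$. By Theorem 3.1, φ is nearly decomposable. The same argument applies to ¬φ. ∎

Suppose that, on each countable $\mathcal A$, the parties can determine φ by some deterministic exchange of finitely many objects and bits, where the transcript determines the next speaker and the verdict. The inputs with a given complete transcript form a box, so (c) holds. Thus undefinable strategies of unbounded length can always be replaced by one first-order protocol. The implication (b)⇒(a) is a first-order counterpart of a theorem of Aho, Ullman and Yannakakis [1] on communication complexity.

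## 4 Properties of Progression

We begin with two negative examples. In the first no interface suffices, and in the second the interface has to grow.

**Example 1 (continuation).** Let $\kappa=\exists y\,(\mathit{On}(x,y,s)\wedge\mathit{Heavy}(y))$. The progression of $\neg\mathit{Safe}(c)$ is now
$$\mathit{Safe}(c)\leftrightarrow\exists y\,(\mathit{On}(c,y)\wedge\mathit{Heavy}(y)).$$
Take a countable model in which $\{y:\mathit{On}(c,y)\}$ and *Heavy* are infinite and disjoint. Given a finite $F$, transpose an element of the first set with an element of the second, both outside $F\cup\{c\}$. Applying this transposition to $\Sigma_2$ alone falsifies the sentence. By Theorem 3.1(c), it is not nearly decomposable.

**Example 3 (Growth of the interface).** Let $\Delta=\{c_1,\dots,c_n\}$, $\Sigma_1=\{R,\mathit{key}\}$ and $\Sigma_2=\{\mathit{lock}\}$, where *key* and *lock* are static unary functions. Let $A(x)$ make $R(x)$ true if $\mathit{key}(x)=\mathit{lock}(x)$. Progressing $U\wedge\forall x\,\neg R(x)$ through $A(c_1),\dots,A(c_n)$ gives
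$$U\wedge\forall x\,\Big(R(x)\leftrightarrow\bigvee_j\big(x=c_j\wedge\mathit{key}(c_j)=\mathit{lock}(c_j)\big)\Big).$$
Take an infinite model with $\mathit{key}(c_j)=\mathit{lock}(c_j)=b_j$ for distinct unnamed objects $b_j$. The witnesses for an interface of size less than $n$ miss some $b_j$. In $\Sigma_2$ alone, transpose $b_j$ with another unnamed object that is not a witness. The components remain true, but the sentence becomes false. So every interface has size at least $n$.

The next theorem is stated relative to a background sentence Γ. It may be just $U$, or it may also contain decomposable state constraints and preconditions.

**Theorem 4.1 (Preservation of near decomposability).** *Let α be a ground local-effect action with effect conditions $\gamma_1,\dots,\gamma_m$, and let Γ be a decomposable sentence entailing $U$. The following are equivalent:*

- *(a) $\operatorname{prog}(T,\alpha)$ is nearly decomposable for every decomposable $T\models\Gamma$;*
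- *(b) $\operatorname{prog}(T,\alpha)$ is nearly decomposable for every nearly decomposable $T\models\Gamma$;*
- *(c) each sentence $\Gamma\wedge\gamma_j$ has a protocol.*

*If these conditions hold, each new component can be computed from the corresponding old one alone, and the interface grows by a number of variables independent of $T$.*

*Proof.* (b)⇒(a) is trivial.

(a)⇒(c). For each $v$, the theory $T_v=\Gamma\wedge\beta^v$ is decomposable. We claim that for all $w$,
$$\beta^v\wedge\operatorname{prog}(T_v,\alpha)[w]\ \equiv\ \Gamma\wedge\beta^v\wedge\gamma^w.\tag{2}$$
Both sides entail $U\wedge\beta^v$, so let $M$ satisfy this sentence. The left side says that $M[w]=N^\alpha$ for some $N\models T_v$. Such an $N$ agrees with $M$ outside the atoms $\beta_j$ and satisfies $\beta^v$, so $N=M$. Thus the left side says that $M\models\Gamma$ and $M^\alpha=M[w]$, which proves (2).

By (a) and Lemma 2.2, the sentences (2) are nearly decomposable. Taking disjunctions, so are $\Gamma\wedge\gamma_j$ and $\Gamma\wedge\neg\gamma_j$. Since ¬Γ is a disjunction of pure sentences,
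$$\neg(\Gamma\wedge\gamma_j)\equiv\neg\Gamma\vee(\Gamma\wedge\neg\gamma_j)$$
is nearly decomposable too. Theorem 3.3 gives a protocol.

(c)⇒(b). Both $\Gamma\wedge\gamma_j$ and $\Gamma\wedge\neg\gamma_j\equiv\Gamma\wedge\neg(\Gamma\wedge\gamma_j)$ are nearly decomposable. Hence we can write
$$\Gamma\wedge\gamma^w\equiv\exists\bar y\bigwedge_i\psi_i^w,$$
with the same $\bar y$ for all $w$. Let $T\equiv\exists\bar z\bigwedge_i\varphi_i$, with $\bar z$ disjoint from $\bar y$.

Take $2m$ pairs of further variables $\bar u$. Let $\varepsilon_{v,w}(\bar u)$ say that the equalities within these pairs have the truth values $v,w$. Let $\beta^w_i$ be the conjunction of those literals of $\beta^w$ that belong to $L_i$. Put
$$\varphi_i'=\bigvee_{v,w}\big(\varepsilon_{v,w}\wedge\beta_i^w\wedge(\varphi_i\wedge\psi_i^w)[v]\big).$$
This is an $L_i$-formula. The formulas $\varepsilon_{v,w}$ are mutually exclusive, and each is satisfiable in every structure. Since $T\models\Gamma$, equation (1) gives $\operatorname{prog}(T,\alpha)\equiv\exists\bar z\bar y\bar u\bigwedge_i\varphi_i'$. This also proves the last statement. ∎

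**Corollary 4.2 (Quantifier-free contexts).** *Consider a local-effect theory with quantifier-free context conditions, and any Δ and partition as in Section 2.1. If $T\models U$ has an interface of size $r$, then its progression through $n$ ground actions has an interface of size at most $r+en$, where $e$ depends only on the successor state axioms.*

*Proof.* Take $\Gamma=U$, which is pure and persists under progression. The sentences $\gamma^w$ are quantifier-free, so Lemma 2.2 applies to them. Their length and the number $m$ are bounded in terms of the axioms. This bounds the lengths of $\bar y$ and $\bar u$ in the preceding construction. ∎

Example 3 shows that linear growth cannot be avoided.

**Example 1 (continuation).** Keep the quantified context, and let Γ say that every object is on at most one object. The first party announces the object under $c$, if there is one, and the second party says whether it is heavy. So $\mathit{check}(c)$ preserves near decomposability of all theories entailing Γ.

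Sentences are *Δ-inseparable* if they have the same consequences in Δ. It is shown in [19] that a progression can remain decomposable and yet have no finite inseparable components. An interface never repairs this second kind of loss.

**Proposition 4.3 (Inseparability is not restored).** *Let $T\equiv\exists\bar z\bigwedge_i\varphi_i(\bar z)$ be decomposable, and let $\bar d$ be new constants. If the $\varphi_i(\bar d)$ are pairwise $(\Delta\cup\bar d)$-inseparable, then the sentences $\exists\bar z\,\varphi_i$ form a decomposition of $T$ into Δ-inseparable components.*

*Proof.* Let ψ be an $L_i$-sentence such that $\varphi_i(\bar d)\wedge\neg\psi$ has a model. By inseparability, the complete $(\Delta\cup\bar d)$-theory of this model is consistent with each $\varphi_j(\bar d)$. By Robinson's consistency theorem, $T\wedge\neg\psi$ is satisfiable.

Thus $\exists\bar z\,\varphi_i$ axiomatizes the $L_i$-consequences of $T$. These sentences therefore have the same Δ-consequences. They jointly entail $T$ because $T$ is decomposable. ∎

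## 5 Properties of Partitions

We now keep Δ fixed and vary the partition. Near decomposability and the existence of a protocol both pass to coarser partitions, and both hold for the partition with one block. So a finest partition exists iff the property is preserved under common refinement. A quantitative question of this kind, for finite inputs, is studied in [8]. Again we begin with negative examples.

**Example 2 (continuation).** For any $i\ne j$, the sentence φ is equivalent to
$$\exists x\,(\xi_1(x)+\xi_2(x)+\xi_3(x)\ne0)\ \vee\ \forall x\,(\xi_i(x)=\xi_j(x)).$$
So φ becomes nearly decomposable when any two of the three blocks are merged. It is not nearly decomposable for the three blocks, and hence has no finest partition.

**Example 4 (A shared binary predicate).** Let Δ consist of constants and predicates, including a predicate $R$ of arity at least two. Write $x<y$ for $R(x,y,\dots,y)$. Take unary predicates $P_1,P_2,P_3$ outside Δ. Let χ say that $<$ is a strict partial order and that each $P_i$ is a downward closed chain. Put
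$$\varphi:\quad\chi\wedge\exists y\,(y\text{ is the greatest element of each of }P_1\cap P_2,\ P_1\cap P_3,\ P_2\cap P_3).$$

There is a protocol for the blocks $\{P_1\}$ and $\{P_2,P_3\}$. The second party announces the greatest element $y$ of $P_2\cap P_3$, if there is one. For $j=2,3$, it announces an element $y_j>y$ of $P_j$ if there is one, and $y_j=y$ otherwise. The verdict requires that χ holds, that $y$ is greatest in $P_2\cap P_3$, and that
$$P_1(y)\wedge\neg\exists x\,(P_1(x)\wedge y<x\le y_j)\qquad(j=2,3).$$
Given the first two requirements, this condition says exactly that $y$ is greatest in $P_1\cap P_j$. Indeed, an excluded $x$ would lie in $P_1\cap P_j$ above $y$. Conversely, if $x'\in P_1\cap P_j$ lies above $y$, then the smaller of $x'$ and $y_j$ is an excluded element. By symmetry, φ has protocols for all three partitions into two blocks.

It has none for three blocks. Let $\mathcal A$ be the tree of finite words over $\{0,1,2\}$, where $R$ holds exactly on the tuples $(x,y,\dots,y)$ with $x$ a proper prefix of $y$. Add distinct isolated objects for the constants, and leave the other predicates of Δ empty. Let every $P_i$ be $\{0^n:n\ge0\}$. This structure $M$ satisfies $U\wedge\neg\varphi$.

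Given a finite $F$, take $y=0^n$ longer than all words in $F$. Let $g_1$ be the identity. Let $g_2$ and $g_3$ exchange the subtree at $y0$ with the subtrees at $y1$ and $y2$, respectively. Then $\bar g\in G_F^3$ and $\bar gM\models\varphi$. By Theorem 3.1, neither ¬φ nor $\neg(U\wedge\varphi)$ is nearly decomposable.

The obstruction disappears if the shared predicates are unary, as they are in the running example of [19]. We use two results of Ore [17]: every permutation of an infinite set, and every even permutation of a finite set, is a commutator of two permutations of that set. Step 2 below is in the spirit of Kenyon and Kutin's bound on block sensitivity for blocks of bounded size [11].

**Theorem 5.1 (Common refinement of protocols).** *Let Δ consist of constants and predicates of arity at most one, and let the other symbols be arbitrary. If a sentence has protocols for two partitions of $\Sigma\setminus\Delta$, then it has a protocol for their common refinement.*

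*Proof.* Let φ be the sentence and $\Sigma_1,\dots,\Sigma_k$ the blocks of the refinement. Fix a countable structure $M$, and put $\mathcal A=M|_\Delta$ and $G=\operatorname{Aut}(\mathcal A)$. For an expansion $N$ of $\mathcal A$, let $f(N)$ be the truth value of φ in $N$. By Theorems 3.1 and 3.3, it suffices to find a finite $F$ such that $f(\bar gM)=f(M)$ for all $\bar g\in G_F^k$. We may assume that $M$ is infinite.

**1) Moves.** Call $I\subseteq\{1,\dots,k\}$ a *coalition* if $\bigcup_{i\in I}\Sigma_i$ is a block of one of the two given partitions. Every singleton is the intersection of two coalitions.

For $g\in G$, let $g^I\in G^k$ have $g$ in the coordinates from $I$ and the identity elsewhere. If $I$ is a coalition, we call $g^I$ a *move*. The *support* of a tuple of permutations is the set of objects moved by at least one of them. Tuples with disjoint supports commute.

Both φ and ¬φ are nearly decomposable for both given partitions. For each $N$ and each of these partitions, choose interface witnesses for whichever of φ, ¬φ holds in $N$. Together they form a set $C(N)$ of size at most $s$, where $s$ is independent of $N$. A move fixing the witnesses preserves all components for its partition, so
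$$f(g^IN)=f(N)\quad\text{for every move }g^I\text{ with }g\text{ fixing }C(N)\text{ pointwise}.\tag{3}$$

The unary predicates of Δ divide the domain into finitely many cells. Let $F_0$ consist of the named objects and the elements of the finite cells. For a finite $F\supseteq F_0$, the group $G_F$ is the product of the symmetric groups of the sets $K\setminus F$, where $K$ ranges over the infinite cells. Let $D_F\le G_F$ consist of the permutations that have finite support and are even on every cell. It is dense in $G_F$.

We have $[g^I,h^J]=[g,h]^{I\cap J}$. Applying Ore's results in each cell and each coordinate gives:

- (i) every element of $G_F^k$ is a product of moves $g^I$ with $g\in G_F$;
- (ii) every $\bar d\in D_F^k$ is a product of at most $4k$ moves supported within the support of $\bar d$.

**2) Finitely supported tuples.** Call a finite set $B$ *$\ell$-sensitive at $N$* if $f(pN)\ne f(N)$ for some product $p$ of at most $\ell$ moves supported in $B$. We claim that for each $\ell\ge1$ there is $b_\ell$ such that no $N$ has more than $b_\ell$ pairwise disjoint $\ell$-sensitive sets. By (3), we can take $b_1=s$.

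Given $b_\ell$, put $r=b_\ell+1$ and $b_{\ell+1}=r+r^2s$. Suppose that $B_1,\dots,B_n$ are pairwise disjoint and $(\ell+1)$-sensitive at $N$, with $n>b_{\ell+1}$. Write the product witnessing this for $B_j$ as $p_j=q_ju_j$, where $u_j$ is one move and $q_j$ consists of at most $\ell$ moves.

Choose distinct indices $j_1,\dots,j_r$ uniformly at random, and consider $r+1$ walks:

- walk $0$ starts at $N$ and applies $u_{j_1},\dots,u_{j_r}$ in turn;
- walk $t$, for $1\le t\le r$, starts at $p_{j_t}N$ and applies the same moves except $u_{j_t}$.

There are $r^2$ steps in total. Before any step, the current structure $N^*$ is determined by the indices already used in that walk, counting $j_t$ for walk $t$. Given these, the next index is uniform among more than $n-r$ values. At most $s$ of the sets $B_j$ meet $C(N^*)$. By (3), the step changes $f$ with probability at most $s/(n-r)$.

Since $r^2s/(n-r)<1$, some choice of indices makes $f$ constant along every walk. Let $N'$ be the end of walk $0$. Because the supports are disjoint, walk $t$ ends at $q_{j_t}N'$. Hence
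$$f(q_{j_t}N')=f(p_{j_t}N)\ne f(N)=f(N').$$
So $B_{j_1},\dots,B_{j_r}$ are $\ell$-sensitive at $N'$. This contradicts $r>b_\ell$ and proves the claim.

Take a maximal family of pairwise disjoint $4k$-sensitive sets at $M$. It is finite by the claim. Let $F$ be its union together with $F_0$. By maximality and (ii),
$$f(\bar dM)=f(M)\quad\text{for all }\bar d\in D_F^k.\tag{4}$$

**3) Arbitrary tuples.** Let $H$ be the set of all $\bar w\in G_F^k$ such that $f(\bar d\bar wM)=f(M)$ for every $\bar d\in D_F^k$. By (4), $H$ contains the identity. By (i), it remains to show that $g^I\bar w\in H$ whenever $\bar w\in H$ and $g^I$ is a move with $g\in G_F$.

Fix $\bar d\in D_F^k$ and put $N=\bar d\,g^I\bar wM$. Let $E$ be the union of $C(N)$ and the support of $\bar d$. By density, some $e\in D_F$ agrees with $g$ on the finite set $g^{-1}E$. Then $h=eg^{-1}$ fixes $E$ pointwise, so $h^I$ commutes with $\bar d$. By (3),
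$$f(N)=f(h^IN)=f(\bar d\,e^I\bar wM)=f(M),$$
where the last equality holds because $\bar d\,e^I\in D_F^k$ and $\bar w\in H$. Thus $H=G_F^k$, as required. ∎

Call a partition *stable* for a local-effect action theory if every ground action satisfies the conditions of Theorem 4.1 with $\Gamma=U$.

**Corollary 5.2 (Finest stable partitions).** *Let Δ consist of constants and predicates. The following are equivalent:*

- *(a) every local-effect action theory, over any finite $\Sigma\supseteq\Delta$ whose constants lie in Δ, has a finest stable partition;*
- *(b) all predicates in Δ have arity at most one.*

*Proof.* Under (b), Theorems 4.1 and 5.1 show that the stable partitions are closed under common refinement. The partition with one block is stable, so there is a finest one.

If (b) fails, take φ from Example 4. Add a fluent $Z$ without object arguments, and one action whose only effect is to make $Z$ true if φ holds. Its effect condition is $\varphi\vee Z$. The partitions $\{P_1,Z\},\{P_2,P_3\}$ and $\{P_1,P_2,Z\},\{P_3\}$ are stable. Their common refinement is not, as the structure of Example 4 with $Z$ false shows. ∎

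## 6 Summary and Future Work

We have determined when finitely many new shared constants restore decomposability of finite first-order theories after local-effect progression. The table collects the results.

| Property | Condition | Result | Reference |
|---|---|---|---|
| Near decomposability survives forgetting ground atoms | none | yes | Lemma 2.2 |
| It survives a local-effect action, for all theories entailing Γ | Γ is decomposable and entails $U$ | iff all $\Gamma\wedge\gamma_j$ have protocols | Theorem 4.1 |
| It survives every sequence of local-effect actions | quantifier-free contexts | yes, with a linear interface | Corollary 4.2 |
| An interface restores finite inseparable components | the theory is decomposable | no | Proposition 4.3 |
| A theory has a finest partition for near decomposability | $\Delta=\varnothing$ | not always | Example 2 |
| Every local-effect action theory has a finest stable partition | Δ consists of constants and predicates | iff their arities are at most one | Corollary 5.2 |

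Several questions remain. The existence of a protocol is recursively enumerable by the completeness theorem, and it would be useful to identify fragments in which it is decidable. Corollary 5.2 does not cover shared function symbols of positive arity. Finally, Theorem 4.1 relies on an action changing only finitely many atoms, so actions with global effects need a separate analysis.
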